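# A Complexity Trichotomy for $\mathcal{ELH}_\bot$ Extensions of a Fixed Normalised $\mathcal{SRIQ}$ Ontology

Claude

*Autonomous unpublished manuscript*

## Abstract

Many ontologies consist of a large $\mathcal{ELH}$ part and a few more expressive axioms, and consequence-based calculi are designed to profit from this. We determine when polynomial time can be guaranteed. We fix a satisfiable, normalised $\mathcal{SRIQ}$ ontology, which may contain disjunctions, number restrictions, inverse roles, and regular role chains, but no self restrictions, reflexivity, or role disjointness. The input is an $\mathcal{ELH}_\bot$ ontology that may use all symbols of the fixed ontology but may not give its roles new super-roles. We prove that subsumption is then always PTime-complete, PSpace-complete, or ExpTime-complete, and that one can decide which case holds. In the first case, a consequence-based calculus with contexts of bounded size solves the problem in polynomial time, with a degree that depends on the fixed ontology.

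## 1 Introduction

*Subsumption* is the central reasoning problem for ontologies written in *description logics* (DLs). It is tractable in the lightweight logic $\mathcal{ELH}$ (Baader, Brandt, and Lutz 2005) and intractable in expressive logics such as $\mathcal{SRIQ}$. Large ontologies often lie between the two: almost all of their axioms belong to $\mathcal{ELH}$, while a small part declares roles functional, inverse, or transitive, or contains a disjunction.

*Consequence-based calculi* aim to charge only for the expressivity that an ontology uses. Bate et al. (2016) developed such a calculus for $\mathcal{SRIQ}$, and Tena Cucala, Cuenca Grau, and Horrocks (2021) added nominals. These calculi are polynomial on $\mathcal{ELH}$, which Bate et al. give as a reason to expect good performance on 'mostly-$\mathcal{ELH}$' ontologies. The polynomial bound, however, says nothing once a single axiom lies outside $\mathcal{ELH}$. Which axioms can be added to an arbitrary $\mathcal{ELH}$ ontology without losing tractability, and how much do the others cost?

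Several partial answers are known. Baader, Brandt, and Lutz (2005; 2008) showed that unrestricted use of disjunction, functionality, or symmetric roles makes subsumption ExpTime-hard. Kurucz, Wolter, and Zakharyaschev (2010) began a search for dichotomies for $\mathcal{EL}$ under fixed constraints on roles; for example, they determined the tractable universal constraints on one reflexive and transitive relation. Simančík, Motik, and Horrocks (2014) gave sufficient conditions for fixed-parameter tractability in $\mathcal{ALCI}$. Individual ontologies have also been classified by their *data* complexity (Lutz and Wolter 2017; Lutz and Sabellek 2019), but there the input consists of facts rather than axioms. We know of no classification of subsumption that covers disjunction, counting, inverse roles, and role chains together.

In Section 4 we present such a classification. We fix a satisfiable, normalised $\mathcal{SRIQ}$ ontology $\mathcal O$, called the *base*, and we consider subsumption with respect to $\mathcal O\cup\mathcal E$, where the input $\mathcal E$ is in $\mathcal{ELH}_\bot$. We show that this problem is complete for PTime, PSpace, or ExpTime, and we give decidable criteria for the three cases. We also present a consequence-based calculus that runs in polynomial time in the first case. Unless PTime = PSpace, this calculus thus covers every base for which any polynomial algorithm exists.

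The result has the following scope. Bases are in the normal form of Table 1, which extends that of Bate et al. The input may not give a role of the base a new super-role; such inclusions must be counted as part of the base. The input may use all symbols of the base, including those introduced by normalisation. Hence our upper bounds also hold for an ontology before normalisation, whereas our lower bounds need not. In Section 5 we apply the criteria to common axioms, and we show that with nominals the problem can be coNP-complete.

## 2 Preliminaries

**Bases.** A *role* is a role name or its inverse. Letters $r,s,t$ denote role names, $R,S$ denote roles, and $A,B,X,Y$ denote concept names. We treat $\top$ as a concept name that holds everywhere. A *base* $\mathcal O$ is a finite set of axioms of the forms in Table 1. We write $\Sigma$ for its signature, including $\top$.

**Table 1: Axioms Allowed in a Base**

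| | Axiom | Conditions |
|---|---|---|
| N1 | $A_1\sqcap\dots\sqcap A_m\sqsubseteq B_1\sqcup\dots\sqcup B_k$ | $m,k\ge0$ |
| N2 | $A\sqsubseteq{\ge}n\,r.B$ | $n\ge1$; $r$ is simple if $n\ge2$ |
| N3 | $\exists R.A\sqsubseteq B$ | |
| N4 | $A\sqsubseteq{\le}n\,R.B$ | $n\ge1$; $R$ is simple; $R$ is a role name if $n\ge2$ |
| N5 | $R\sqsubseteq S$ | |
| N6 | $R_1\circ\dots\circ R_k\sqsubseteq S$ | $k\ge2$ |

Each axiom N5 or N6 of $\mathcal O$ yields productions $S\to R_1\cdots R_k$ and $S^-\to R_k^-\cdots R_1^-$. Let $L(S)$ be the set of words derivable from $S$. Role $S$ is *simple* if all these words have length one. We assume the regularity condition of $\mathcal{SRIQ}$, so one can compute a finite automaton for each $L(S)$ (Horrocks, Kutz, and Sattler 2006). We fix one automaton without $\varepsilon$-moves, with states $Q$, in which $L(S)$ is the set of words leading from a state $q_S$ to a state $q_f$, for each role $S$ over $\Sigma$.

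**The Problem.** An *input* $\mathcal E$ is a finite set of inclusions between concepts built from concept names, $\bot$, $\sqcap$, and $\exists r.C$, and of role inclusions $t\sqsubseteq r$ with $t\notin\Sigma$. Problem $\mathrm{Sub}(\mathcal O)$ asks, given $\mathcal E$, $A$, and $B$, whether $\mathcal O\cup\mathcal E\models A\sqsubseteq B$.

For upper bounds, we assume that $\mathcal E$ has been normalised as usual into axioms N1 with $k\le1$, N2 with $n=1$, N3, and N5, all without inverse roles. We write $\mathcal K=\mathcal O\cup\mathcal E$. Since $\bot$ is available, it suffices to decide satisfiability of a concept name. Problem $\mathrm{Sub}(\mathcal O)$ is always in ExpTime: the automaton is fixed, so the elimination of role chains (Demri and de Nivelle 2005; Kazakov 2008) produces an $\mathcal{ALCHIQ}$ ontology of polynomial size.

**Walks and Pre-Models.** The *label* of an element is the set of concept names that hold for it. A *walk* with word $R_1\cdots R_k$ is a sequence $d_0,\dots,d_k$ in which $R_i$ connects $d_{i-1}$ to $d_i$. It is an *$S$-walk* if its word is in $L(S)$, and then $d_0$ *$S$-sees* $d_k$. We write $(d,p)\Rightarrow(e,q)$, and speak of a *run*, if the word of some walk from $d$ to $e$ leads from state $p$ to state $q$.

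A *pre-model* is an interpretation that satisfies the axioms N1, N2, N4, and N5, and in which, for each axiom $\exists S.X\sqsubseteq Y$, every element that $S$-sees an element of $X$ is in $Y$. Every model is a pre-model. Conversely, a pre-model becomes a model if each role $S$ is reinterpreted as '$S$-sees'.

## 3 Motivation

### 3.1 Why Is a Small Base Not Enough?

An input can reuse a single axiom many times. Let $\mathcal O=\{U\sqsubseteq U_1\sqcup U_2\}$. The input can simulate any axiom $X\sqsubseteq Y_1\sqcup Y_2$ by

$$X\sqsubseteq\exists t.U,\qquad \exists t.U_1\sqsubseteq Y_1,\qquad \exists t.U_2\sqsubseteq Y_2,\tag{1}$$

where $t$ is fresh. This is the non-convexity argument of Baader, Brandt, and Lutz (2005). We shall see that it applies to every base that is not equivalent to a Horn base, so the main difficulty lies with Horn bases.

### 3.2 Basic Notions

Reasoning in $\mathcal{ELH}$ is tractable because a successor learns nothing about its predecessor, so one successor per existential restriction suffices. An axiom such as $\exists r^-.A\sqsubseteq B$ passes only a fixed amount of information to a successor, which is harmless.

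A base can let the input pass *arbitrary* information in two ways. If $r$ is functional, an element can write $X_1$ and $X_2$ to the same successor using $\exists r.X_1$ and $\exists r.X_2$. If $r\sqsubseteq s^-$, an $r$-successor can read $X$ from its predecessor using $\exists s.X$. We call either mechanism a *relay*. A long sequence of relays can carry the configurations of a Turing machine, and a tree of relays can carry those of an alternating one.

### 3.3 The Effect of Role Chains

Role chains can create relays. With $r^-\circ t\sqsubseteq s$, an element can leave a message at its $t$-successor, where its $r$-successors can read it.

They can also damage relays. If we add $s\circ s\sqsubseteq s$ to $r\sqsubseteq s^-$, then an element on an $r$-path reads the messages of all its ancestors at once. The input can tell polynomially many levels apart using different concept names, but it cannot reuse these names. If $r$ is symmetric and transitive, all elements of a connected component read the same messages, and relays cannot be put in sequence at all.

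A classification must account for every way in which a finite automaton can mix messages, and for the interaction of this mixing with the merging caused by number restrictions.

## 4 Formalising the Classification

In this section we define the criteria and the calculus, state our results, and outline the argument. The appendix contains the full proofs.

### 4.1 Definitions

**Definition 1.** A base is *Horn* if $k\le1$ in all axioms N1 and $n=1$ in all axioms N4. A base $\mathcal O$ is *essentially Horn* if

- H1. $\mathcal O\models A\sqsubseteq{\le}1\,R.B$ for each axiom $A\sqsubseteq{\le}n\,R.B$ of $\mathcal O$, and
- H2. the $\Sigma$-labels occurring in models of $\mathcal O$ are closed under intersection.

An essentially Horn base is equivalent to a Horn base: set $n=1$ in N4, and replace the axioms N1 with all entailed Horn axioms of that form. Indeed, a label satisfying the latter is an intersection of labels occurring in models, so it occurs in a model itself. In the remaining definitions, $\mathcal O$ is Horn.

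We next describe the edges that an input can force to exist. An input creates edges along role names, and an edge can acquire further roles when a successor of an element is merged with that element's predecessor.

**Definition 2.** The *arc* from $d$ to $e$ is the triple $(M,\rho,N)$, where $M$ and $N$ are the labels of $d$ and $e$, and $\rho$ is the set of roles connecting $d$ to $e$. Let $\rho^{\to}$ be the closure under N5 of the role names in $\rho$, and let $\rho^{\leftarrow}$ be the closure of the inverse roles in $\rho$. Here $R\sqsubseteq S$ also yields $R^-\sqsubseteq S^-$.

Role $R$ is *counted at the start* if $\mathcal O$ contains $A\sqsubseteq{\le}1\,R.B$ with $A\in M$ and $B\in N$. It is *counted at the end* if $\mathcal O$ contains $A\sqsubseteq{\le}1\,R^-.B$ with $A\in N$ and $B\in M$. The arc is

- *bound* if some role in $\rho$ is counted at the start, and *free* otherwise;
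- *locked* if some role in $\rho^{\to}\cap\rho^{\leftarrow}$ is counted at the start or at the end, and some role in $\rho^{\to}$ is counted at the end;
- *forcible* if it is locked or $\rho=\rho^{\to}$.

A *tree* is an interpretation over a rooted, unordered tree in which roles connect only parents and children. We write $T_y$ for the subtree at $y$. The *arc of* $y$ is the arc from its parent to $y$, and we call $y$ bound, free, or locked accordingly. A *cluster* is a maximal set of nodes connected by bound arcs.

**Definition 3.** A *skeleton* is a countable tree over $\Sigma$ that is a pre-model of $\mathcal O$ and in which the arc of each non-root node is forcible.

**Definition 4.** Let $v$ be a proper ancestor of $y$ in a skeleton $T$. The pair $(v,y)$ is a *relay* if

- $y$ is a bound child of $v$, or
- $y$ is free, and there are a role name $s\in\Sigma$ and nodes $z\in T_y$ and $w$ such that some $s$-walk from $z$ to $w$ visits $v$, and no $s$-walk from $z$ to $w$ leaves $T_v$.

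In the second case, $(s,z,w)$ is a *channel* of the relay. A *relay sequence* is a sequence of nodes, called *stations*, in which consecutive nodes form relays.

Intuitively, $v$ writes a message at $w$, node $z$ reads it, and $y$ collects it from $z$.

A *segment* is a tree with a distinguished node and an arc for its root. Its *spine* is the path from the root to the distinguished node. The product $\mathsf B\mathsf B'$ attaches the root of $\mathsf B'$ as a new child of the distinguished node of $\mathsf B$. A *periodic skeleton* is a two-way infinite product $\cdots\mathsf B\mathsf B\mathsf B\cdots$ that satisfies Definition 3 except that it has no root. The *shifts* of a node are its copies in the other factors.

Finally, we measure branching by a Strahler number. Every node has *rank* at least $0$. A node has rank at least $k+1$ if two incomparable nodes of rank at least $k$ lie below it in its cluster.

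**Definition 5.** A Horn base is *shallow* if the lengths of the relay sequences in its skeletons have a common finite bound. It is *expansive* if one of the following holds.

- X1. For each $k$, some skeleton has a node of rank at least $k$.
- X2. Some periodic skeleton has a shift-invariant relay sequence containing a free station, and each relay of the sequence that ends in a free station has a channel $(s,z,w)$ such that $z$ $s$-sees no shift of $w$.

We can now state our main result.

**Theorem 1 (Trichotomy).** *Let $\mathcal O$ be a satisfiable base. If $\mathcal O$ is not essentially Horn, then $\mathrm{Sub}(\mathcal O)$ is ExpTime-complete. Otherwise, replace $\mathcal O$ with the equivalent Horn base. Then $\mathrm{Sub}(\mathcal O)$ is*

1. *PTime-complete if $\mathcal O$ is shallow,*
2. *PSpace-complete if $\mathcal O$ is neither shallow nor expansive, and*
3. *ExpTime-complete if $\mathcal O$ is expansive.*

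*Given $\mathcal O$, one can decide which case holds.*

### 4.2 The Calculus

Let $\mathcal O$ be Horn. The calculus uses auxiliary atoms $W_{p,q}(x,y)$, meaning $(x,p)\Rightarrow(y,q)$, and $X_q(x)$, meaning that some run leads from $(x,q)$ to an element of $X$ in state $q_f$. It uses the following function-free Horn clauses.

- C1. The clauses expressing the axioms N1, N4, and N5 of $\mathcal K$, and its axioms N3 for roles outside $\Sigma$; the clause $\top(x)$; and the congruence axioms for an equality predicate $\approx$.
- C2. $W_{q,q}(x,x)$; $\;R(x,y)\to W_{p,q}(x,y)$ for each $R$-transition from $p$ to $q$; and $W_{p,q}(x,y)\wedge W_{q,q'}(y,z)\to W_{p,q'}(x,z)$.
- C3. $X(x)\to X_{q_f}(x)$; $\;W_{p,q}(x,y)\wedge X_q(y)\to X_p(x)$; and $X_{q_S}(x)\to Y(x)$ for each axiom $\exists S.X\sqsubseteq Y$ with $S$ over $\Sigma$.

An atom is *small* if its predicate is in $\Sigma$, or is $\approx$, $W_{p,q}$, or $X_q$ with $X\in\Sigma$. The *small label* of $d$ records its unary small atoms and its atoms $W_{p,q}(d,d)$. A *small arc* consists of two small labels and the roles over $\Sigma$ between them. An *annotated pre-model* is a pre-model of $\mathcal O$ that also satisfies the clauses C2 and C3 for $\mathcal O$. A small label or arc is *realised* if it occurs in an annotated pre-model.

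- C4. All Horn clauses over the atoms of a small label or a small arc that hold in all annotated pre-models.

Set C4 is finite and independent of the input. Annotated pre-models are closed under direct products, so every small label or arc satisfying C4 is realised.

A *context* of *width* $\kappa$ is a set of at most $\kappa$ function-free atoms. The calculus assigns to each context $\Gamma$ the least set $\Pi(\Gamma)$ closed under the rules in Table 2. This set consists of atoms over the variables of $\Gamma$ and possibly $\bot$. Unlike the contexts of Bate et al., these contexts can describe several distant ancestors of an element. The bound on their size plays the part of bounded width in constraint satisfaction (Feder and Vardi 1998).

**Table 2: Rules of the Calculus (All Contexts Have Width $\kappa$)**

| Rule | |
|---|---|
| Hyper | $\Pi(\Gamma)$ contains $\Gamma$ and is closed under the clauses C1–C4. |
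| Reuse | If a substitution of variables maps $\Gamma'$ into $\Pi(\Gamma)$, then it maps $\Pi(\Gamma')$ into $\Pi(\Gamma)$. |
| Succ | If $A(x)\in\Pi(\Gamma)$, $A\sqsubseteq{\ge}n\,r.B\in\mathcal K$, and $y$ is new, then $\Pi(\Gamma)$ contains each member of $\Pi(\Gamma\cup\{r(x,y),B(y)\})$ not mentioning $y$. |
| Count | If in addition $n\ge2$, $y'$ is new, and $y\approx y'\in\Pi(\Gamma\cup\{r(x,y),B(y),r(x,y'),B(y')\})$, then $\bot\in\Pi(\Gamma)$. |

For fixed $\kappa$ there are polynomially many contexts up to renaming, so $\Pi$ can be computed in polynomial time. Theorem 1 rests on the following four results.

**Theorem 2 (Lower Bounds).** *If a base $\mathcal O$ is not essentially Horn, or is Horn and expansive, then $\mathrm{Sub}(\mathcal O)$ is ExpTime-hard. If $\mathcal O$ is Horn and not shallow, then $\mathrm{Sub}(\mathcal O)$ is PSpace-hard.*

**Theorem 3 (Soundness and Completeness).** *For each shallow Horn base, a width $\kappa$ exists such that, for every input, a concept name $A$ is unsatisfiable with respect to $\mathcal K$ if and only if $\bot\in\Pi(\{A(x)\})$.*

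**Theorem 4 (Polynomial Space).** *If $\mathcal O$ is Horn and not expansive, then $\mathrm{Sub}(\mathcal O)$ is in PSpace.*

**Proposition 1.** *One can decide whether a base is essentially Horn, and whether a Horn base is shallow or expansive.*

The ExpTime upper bound was given in Section 2. For a satisfiable base, PTime-hardness follows from propositional Horn entailment over fresh concept names. Cases 1 and 3 of Theorem 1 exclude each other because PTime $\ne$ ExpTime.

### 4.3 An Outline of the Proofs

For Theorem 2, we pump a skeleton until it contains a long sequence or a tree of relays. The input forces a copy of the relevant part into every model and passes machine configurations along the relays. A subtree at a free node can be duplicated, which provides branching.

For Theorem 3, we give each free node an *anchor*: the highest ancestor through which all information read by its subtree can be routed. In a shallow base, repeatedly moving to the anchor reaches the root in boundedly many steps, and a context needs to mention only the clusters met on the way. There is a circularity, since anchors depend on the model that the contexts are meant to construct. We avoid it by computing anchors in one skeleton that contains all possible continuations of each cluster.

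For Theorem 4, we consider a least tree-shaped pre-model. By Simon's factorisation theorem, a path with many free nodes contains many consecutive segments with the same behaviour. If X2 fails, we can cut these segments so that whoever reads across a cut also reads from all distant segments in one direction. What is read then changes only polynomially often, and so two subtrees on the path are isomorphic. If X1 also fails, clusters branch only boundedly. A depth-first search thus needs only a polynomial stack.

## 5 Applying the Classification

Table 3 classifies some common bases.

**Table 3: Complexity of $\mathrm{Sub}(\mathcal O)$**

| | Base $\mathcal O$ | Complete for |
|---|---|---|
| 1 | $A\sqsubseteq B_1\sqcup B_2$, or $A\sqsubseteq{\le}2\,r.\top$ | ExpTime |
| 2 | any satisfiable Horn base without N4 and without inverses in N5 and N6 | PTime |
| 3 | one inverse-functional role | PTime |
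| 4 | one functional role | PSpace |
| 5 | two functional roles | ExpTime |
| 6 | $r\sqsubseteq s^-$, or $r^-\circ t\sqsubseteq s$ | ExpTime |
| 7 | $r\sqsubseteq s^-$ and $s\circ s\sqsubseteq s$ | PSpace |
| 8 | one symmetric and transitive role | PTime |
| 9 | two symmetric and transitive roles | ExpTime |

The bases in row 1 are not essentially Horn. In rows 2–5, forcible arcs contain only role names, so no relay ends in a free node. Clusters are single nodes in rows 2 and 3, are paths in row 4, and can be binary trees in row 5.

In row 6, condition X2 holds on an $r$-path, with a $t$-child at each node in the second case. In row 7, an $r$-path is a relay sequence. However, every spine edge of a periodic relay sequence must carry $r$, so a node that reads $w$ through a station also sees the higher shifts of $w$, and X2 fails.

In row 8, the arc of the lower node of a relay carries the role. Any walk through that node can then make a detour to its parent, so no second relay can follow. In row 9, alternating the two roles along a path gives X2.

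Finally, nominals give rise to a further complexity class.

**Proposition 2.** *For $\mathcal O=\{\exists r.\top\sqsubseteq\{o\},\ \top\sqsubseteq{\le}2\,r.\top\}$, problem $\mathrm{Sub}(\mathcal O)$ is coNP-complete.*

*Proof.* Given a hypergraph, take $A\sqsubseteq\exists r.X_v$ for each vertex $v$, and $X_{v_1}\sqcap\dots\sqcap X_{v_k}\sqsubseteq\bot$ for each edge $\{v_1,\dots,v_k\}$. Then $A$ is satisfiable if and only if the hypergraph is 2-colourable, which is NP-complete (Garey and Johnson 1979).

To test satisfiability in NP, guess $i\in\{1,2\}$ for each input axiom $X\sqsubseteq\exists t.Y$ in which $t$ is $r$ or a subrole of $r$. Replace this axiom with $X\sqsubseteq\{o\}\sqcap\exists t.(Y\sqcap\{o_i\})$, drop $\mathcal O$, and apply the polynomial algorithm of Baader, Brandt, and Lutz (2005). A model of $\mathcal K$ determines a successful guess. Conversely, a model of the modified input becomes a model of $\mathcal K$ when $r$ and its subroles are restricted to the pairs $(o,o_1)$ and $(o,o_2)$. ∎

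## 6 Conclusion and Future Work

We have classified the complexity of adding $\mathcal{ELH}_\bot$ inputs to a fixed, satisfiable, normalised $\mathcal{SRIQ}$ base. Only three complexities occur, one can decide which applies, and a consequence-based calculus of bounded width covers the tractable case.

Our procedure for classifying a base relies on monadic second-order logic, so the exact complexity of this task is open, as is the least width needed for a given base. It would also be interesting to classify bases with nominals, with existential restrictions along inverse roles, or with symbols hidden from the input.

## A Preliminaries: Trees and Types

Throughout the appendix, $\mathcal O$ is Horn unless stated otherwise, and constants may depend on $\mathcal O$.

**Unravelling.** The *trim* of an arc $(M,\rho,N)$ is the arc itself if it is locked, and $(M,\rho^\to,N)$ otherwise. A trim is forcible. Being bound or locked is preserved when the components of an arc grow, so trimming is monotone.

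A sequence of role inclusions that starts outside $\Sigma$ preserves direction until it reaches $\Sigma$, and it then stays in $\Sigma$. Hence being bound or locked depends only on the $\Sigma$-part of an arc, and trimming commutes with restriction to $\Sigma$. For the same reason, $\rho^\to$ contains no inverse of a role name outside $\Sigma$. Finally, counted roles are simple, so a locked arc contains $s^-$ for some simple role name $s\in\Sigma$.

**Lemma 1.** *If the arc from $c$ to $d$ is not locked, then no axiom N4 at $d$ counts $c$ both in the trim of this arc and in the trim of the arc from $d$ to $c$.*

*Proof.* Let $\rho$ be the role set of the first arc. If the claim fails, some $R\in\rho^\to$ is counted at the end and $R^-$ is in the trim of the reverse arc. If the reverse arc is not locked, then $R\in\rho^\to\cap\rho^\leftarrow$. If it is locked, then $\rho^\to\cap\rho^\leftarrow$ contains a counted role by definition. In both cases the first arc is locked. ∎

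The *unravelling* of a pre-model $I$ from an element is a tree whose root is a copy of that element. A copy $y$ of $d$ has one child for each element $e$ of $I$, attached by the trim of the arc from $d$ to $e$. The one exception is that a locked $y$ has no child for the element of which its parent is a copy.

**Lemma 2.** *The unravelling of a pre-model is a pre-model.*

*Proof.* The projection to $I$ is a homomorphism that keeps labels unchanged, which gives N1 and N3. Trims satisfy N5. They retain all role names, and locked arcs retain all roles, which gives N2. Two neighbours of $y$ counted by one axiom N4 are copies of the same element. They must therefore be the parent and a child of an unlocked $y$, contrary to Lemma 1. ∎

If $y$ is a free node of a tree-shaped pre-model $T$, then attaching another copy of $T_y$ to the parent of $y$ gives a pre-model. No axiom N4 at the parent counts the new child, and *folding* the copy onto the original is a homomorphism that keeps labels unchanged.

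**Types.** We regard trees and segments over $\Sigma$ as structures in which each node is marked with its arc. Runs, relays, and being a skeleton are expressible in monadic second-order logic (MSO). The *type* of a structure is its MSO theory up to a fixed quantifier rank, chosen large enough for the formulas at hand. There are finitely many types. We use three known results.

- *Composition* (see Makowsky 2004). The type of a product of segments, possibly with marked nodes, is determined effectively by the types of the factors. In particular, the types of segments form a finite semigroup.
- *Decidability* (Rabin 1969). Satisfiability of MSO over countable trees is decidable.
- *Factorisation* (an immediate consequence of Simon 1990). For each finite semigroup, a constant $c$ exists such that every word of length at least $\ell^c$, with $\ell\ge3$, has $\ell$ consecutive nonempty factors with the same idempotent product.

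A failure to be a skeleton is witnessed by the neighbourhood of one node or by a finite walk. Hence the limit of repeatedly pumping a skeleton, with types preserved, is a skeleton or a periodic skeleton.

## B Proof of Theorem 2

### B.1 Bases That Are Not Essentially Horn

We construct an input $\mathcal E_0$ with fresh names $U,U_1,U_2$ such that $\mathcal O\cup\mathcal E_0\models U\sqsubseteq U_1\sqcup U_2$, while some model has elements $d_1\in U\sqcap\neg U_2$ and $d_2\in U\sqcap\neg U_1$. Models are closed under disjoint unions, so we can find $d_1$ and $d_2$ separately.

Suppose H2 fails for labels $M_1$ and $M_2$. Take $U\sqsubseteq A$ for $A\in M_1\cap M_2$, take $A\sqsubseteq U_1$ for $A\in M_1\setminus M_2$, and take $A\sqsubseteq U_2$ for the remaining concept names of $\Sigma$. No element has label exactly $M_1\cap M_2$, which gives the entailment. Elements with labels $M_1$ and $M_2$ serve as $d_1$ and $d_2$.

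Suppose H1 fails for $A\sqsubseteq{\le}n\,r.B$, where $r$ is a role name because $n\ge2$. Let $m\ge2$ be the largest number of $r$-successors in $B$ that an element of $A$ has in a model. Take $U\sqsubseteq A\sqcap\exists r.(B\sqcap Y_i)$ for $0\le i\le m$. Add $\exists r.(Y_0\sqcap Y_1)\sqsubseteq U_1$, and add $\exists r.(Y_i\sqcap Y_j)\sqsubseteq U_2$ for all other pairs $i<j$. Two of the $Y_i$ must share a successor, and an element with $m$ successors can make any chosen pair the only one that does.

Subsumption in $\mathcal{EL}$ with additional axioms $X\sqsubseteq Y_1\sqcup Y_2$ is ExpTime-hard (Baader, Brandt, and Lutz 2005). Given such an ontology over a fresh signature, replace each disjunctive axiom with (1) and add $\mathcal E_0$. Together with $\mathcal O$, the result entails the original ontology.

Conversely, take countable models of the original ontology and of $\mathcal O\cup\mathcal E_0$, the latter containing $d_1$ and $d_2$. After taking countably many disjoint copies of each, we can identify their domains. To satisfy (1), connect each element of $X$ by $t$ to one $d_i$ such that the element is in $Y_i$. Thus the reduction preserves subsumption.

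### B.2 Computing Along Relays

A *network* consists of a skeleton or periodic skeleton $T$, a connected set $P$ of nodes with a root, a set of *stations* in $P$ containing this root, and an assignment of finitely many *sorts* to the nodes of $P$. The *source* of a station $y$ is the nearest station $v$ above it, and $y$ is then a *successor* of $v$. We require the following.

- P1. The root has its own sort, and siblings have distinct sorts. The sort of a node determines its arc, the sorts of its children in $P$, and whether it is a station. A station has at most two successors.
- P2. Each non-root station $y$ forms a relay with its source $v$. If $y$ is free, a channel $(s_y,z_y,w_y)$ is given, with a walk through $v$ that lies in $P$. The sort of $y$ determines $s_y$ and the sequence of sorts from $y$ to $z_y$. The sequence of sorts from $v$ to $y$ determines that from $v$ to $w_y$.
- P3. If free stations $y$ and $y'$ have the same sort and $z_y$ $s_y$-sees $w_{y'}$, then $y$ and $y'$ have the same source.

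Consider an alternating Turing machine with a polynomial space bound. Each configuration has a first and a second next configuration, and halting configurations repeat. We assign the initial configuration to the root. Every other station receives the configuration of its source and, depending on its sort, keeps it or takes the first or second next configuration.

The *accepting* stations form the least set containing each station

- whose configuration is accepting, or
- whose only successor is accepting, or
- that has two successors, of which one (for an existential configuration) or both (for a universal one) are accepting.

**Lemma 3.** *From the sorts and sequences of sorts of a network and from the initial configuration, one can construct in polynomial time an input $\mathcal E$ and concept names $V$ and $\mathit{Acc}$ such that $\mathcal O\cup\mathcal E\models V\sqsubseteq\mathit{Acc}$ if and only if the root is accepting.*

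*Proof.* We read labels as conjunctions. For each sort $\sigma$, introduce a concept name $V_\sigma$ that implies the label of $\sigma$, and let $V$ be the name for the root.

For a non-root sort $\sigma$ with arc $(M,\rho,N)$, introduce a role name $t_\sigma$ with $t_\sigma\sqsubseteq r$ for each role name $r\in\rho$. Add $V_\pi\sqsubseteq\exists t_\sigma.V_\sigma$ whenever sort $\pi$ has a child of sort $\sigma$. If the arc is locked, also introduce $t'_\sigma$ with $t'_\sigma\sqsubseteq s$ for each $s^-\in\rho$, and add

$$V_\sigma\sqsubseteq\exists t'_\sigma.(M\sqcap\exists t_\sigma.N).\tag{2}$$

In any model, let $d\in V_\pi$ have a $t_\sigma$-successor $e\in V_\sigma$. We claim that all roles of $\rho$ connect $d$ to $e$. This is clear if $\rho=\rho^\to$.

Otherwise, (2) gives a $t'_\sigma$-successor $d'$ of $e$ and a $t_\sigma$-successor $e'$ of $d'$. The pairs $(d,e)$ and $(d',e')$ carry $\rho^\to$, and $(d',e)$ carries $\rho^\leftarrow$. If a role in $\rho^\to\cap\rho^\leftarrow$ is counted at the end, then $d=d'$. If such a role is counted at the start, then $e=e'$; the role in $\rho^\to$ that is counted at the end then gives $d=d'$. This proves the claim, and so we have the following.

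(∗) Let $v\in P$ have sort $\pi$. Any path in the model that starts in $V_\pi$ and follows the names $t_\sigma,V_\sigma$ of a downward path from $v$ extends to a $\Sigma$-homomorphism defined on $P\cap T_v$.

If the nodes on the path from $v$ down to $u$, excluding $v$, have sorts $\sigma_1,\dots,\sigma_k$, we write $\langle v,u\rangle C$ for
$$\exists t_{\sigma_1}.(V_{\sigma_1}\sqcap\dots\exists t_{\sigma_k}.(V_{\sigma_k}\sqcap C)).$$

We encode configurations with two concept names per bit, one for each value. Names $X_i$ hold the configuration that a station receives, and names $Y_i$ hold its own. Polynomially many Horn axioms guarded by $V_\sigma$ compute the $Y_i$ from the $X_i$, or set them at the root.

Let a station $y$ of sort $\sigma$ have source $v$ of sort $\pi$. If $y$ is bound, add $V_\pi\sqcap Y_i\sqsubseteq\langle v,y\rangle X_i$. If $y$ is free, add

$$V_\pi\sqcap Y_i\sqsubseteq\langle v,w_y\rangle Z_{\sigma,i},\qquad V_\sigma\sqcap\langle y,z_y\rangle\exists s_y.Z_{\sigma,i}\sqsubseteq X_i.\tag{3}$$

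Finally, express the definition of acceptance by axioms with right-hand side $\mathit{Acc}$. They are guarded by $V_\pi$ and use $\langle v,y\rangle\mathit{Acc}$ for the successors $y$ of $v$.

Suppose the root is not accepting. Turn $T$ into a model of $\mathcal O$. Interpret $V_\sigma$ as the nodes of sort $\sigma$, $t_\sigma$ as the edges into them, and $t'_\sigma$ as the reverse edges. Interpret the names for configurations and acceptance as intended. Let $Z_{\sigma,i}$ hold at those $w_y$ for which $y$ has sort $\sigma$ and the source of $y$ is in $Y_i$. Condition P3 gives the second axiom in (3), and P1 and P2 give all other axioms. The root is in $V$ but not in $\mathit{Acc}$.

For the converse, let an element $d\in V_\pi$ of an arbitrary model carry the names $Y_i$ of a station $v$ of sort $\pi$. Choose a homomorphism $h$ as in (∗) with $h(v)=d$, and let $y$ be a successor of $v$. We show that $h(y)\in X_i$ for each such $Y_i$.

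If $y$ is bound, this holds because $d$ has only one $t_\sigma$-successor in $V_\sigma$. If $y$ is free, then (3) and (∗) give a homomorphism $h'$ with $h'(v)=d$ and $h'(w_y)\in Z_{\sigma,i}$. Map the walk of the channel by $h$ until it reaches $v$, and by $h'$ afterwards. This shows $h(z_y)\in\exists s_y.Z_{\sigma,i}$, and so $h(y)\in X_i$.

Thus $h(y)$ carries the configuration of $y$. By induction on the definition of acceptance, $d\in\mathit{Acc}$ whenever $v$ is accepting. ∎

### B.3 Constructing the Networks

Alternating polynomial space equals ExpTime, and alternating polynomial time equals PSpace (Chandra, Kozen, and Stockmeyer 1981). Unless stated otherwise, the two successors of a station take the two next configurations, and an only successor keeps the configuration.

**Condition X1.** A node whose rank is at least the number of types is the root of a complete binary tree of that height embedded in its cluster. For some node $u$ of this binary tree, the type of $T_u$ recurs on both sides below $u$. Otherwise we could descend and lose one type at each step, until none is left.

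Let $u_1$ and $u_2$ be these recurrences, and repeatedly substitute $T_u$ for $T_{u_1}$ and $T_{u_2}$. In the limit, let $P$ consist of the copies of the paths from $u$ to $u_1$ and $u_2$. All nodes of $P$ are stations, and their sorts are their positions on these paths. All relays are bound, and every path in $P$ branches infinitely often. Lemma 3 gives ExpTime-hardness.

**Condition X2.** Choose the channels and their walks invariantly under shifts. Take the nodes of the spine and of these walks, sort them by their position modulo shifts, and let $P$ be the part below one station. Give the root its own sort. Now recursively duplicate the subtree at each free non-root station, and distinguish the two copies of that station by a bit in the sort.

For a free station $y$ with source $v$, choose the copies $z_y$ and $w_y$ by descending from $y$ and $v$, respectively, always through first copies. The channel's walk lifts: its part up to $v$ lifts to a copy containing $z_y$, and the rest lifts to a copy containing $w_y$.

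To check P3, fold an $s_y$-walk from $z_y$ to $w_{y'}$. By X2, nodes $y$ and $y'$ fold to the same station. The folded walk therefore stays below the image of $v$, so the walk itself stays in $T_v$. Both $v$ and the source of $y'$ lie on the path down to $w_{y'}$ and fold to the same node, so they are equal. Lemma 3 again gives ExpTime-hardness.

**Bases That Are Not Shallow.** Either skeletons contain arbitrarily long paths of bound nodes, or relay sequences contain arbitrarily many free stations.

In the first case, two nodes on such a path have subtrees of the same type. Pumping gives a skeleton with an infinite periodic path of bound nodes. We make each of them a station that performs one step of a deterministic machine, and Lemma 3 gives PSpace-hardness.

In the second case, mark the stations of a finite sequence, and mark a finite connected set containing them and a walk for each channel. That such a marking is correct is an MSO property. If there are more free stations than types, two have marked subtrees of the same type. Pumping then gives correctly marked skeletons $\mathsf C\mathsf B^m\mathsf D$ with at least $m$ free stations and $O(m)$ marked nodes.

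Channels among the marked nodes can be found in polynomial time, since testing a candidate amounts to multiplying $m+2$ types in a fixed finite table. Give each marked node its own sort and duplicate the free stations as for X2. The same folding argument gives P3. Every path of stations branches at least $m-1$ times, so Lemma 3 simulates alternating polynomial time. ∎

## C Proof of Theorem 3

Every model of $\mathcal K$ satisfies C1–C4 when the auxiliary predicates have their intended meaning. By induction on the rules, $\Gamma$ implies each member of $\Pi(\Gamma)$ in such a model. This proves soundness.

For completeness, let $\mathcal O$ be shallow, with at most $\ell$ relays in any sequence, and assume $\bot\notin\Pi(\{A(x)\})$. We construct a pre-model of $\mathcal K$ with an element in $A$. All contexts used will have size bounded in terms of $\mathcal O$, and we take this bound as $\kappa$.

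### C.1 Small Trees and Anchors

A *small tree* is a countable tree that satisfies N4, has realised small labels, and has realised and forcible small arcs.

**Lemma 4.** *In a small tree, $(u,p)\Rightarrow(u,q)$ implies that the label of $u$ contains $W_{p,q}$. Every small tree can be extended, by adding nodes, to a small tree whose $\Sigma$-part is a skeleton.*

*Proof.* The first claim follows by induction on the run. Split the run at its visits to $u$. Each piece consists of a step to a neighbour, a shorter run from that neighbour to itself, and a step back. Realised labels and arcs respect C2.

Any run decomposes into such loops and single steps along the path between its ends. Clauses C3 therefore give N3. Axioms N1 and N5 clearly hold, so it remains to satisfy N2.

Suppose that $A\sqsubseteq{\ge}n\,r.B$ fails at a node $u$ with small label $M$. Realised arcs are closed under intersection, so a least realised arc $(M,\rho,N)$ with $r\in\rho$ and $B\in N$ exists. Its trim is realised by Lemma 2, with the auxiliary predicates pulled back to the unravelling. Hence this arc is forcible. If it is free, add $n$ children with this arc.

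Otherwise, consider any axiom N4 that counts this arc at the start. In an annotated pre-model, this axiom counts all $r$-successors in $B$ of an element with label $M$, so $n=1$. If it also counted a present neighbour $u'$ of $u$, then realising the arc from $u$ to $u'$ would show that $u'$ is already an $r$-successor in $B$. We can thus add one child without violating N4. Repeating these steps fairly proves the claim. ∎

Each node of a skeleton has at most $|\mathcal O|$ bound children, and a path of bound arcs is a relay sequence. By Lemma 4, the clusters of small trees therefore have bounded size.

We next define anchors in a skeleton $T$. The *anchor* of a bound node is its parent. The anchor of a free node $y$ is the highest proper ancestor $v$ with the following property:

> for all role names $s\in\Sigma$ and nodes $z\in T_y$ and $w$, if some $s$-walk from $z$ to $w$ leaves $T_y$, then some $s$-walk from $z$ to $w$ visits $v$.

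The parent of $y$ has this property, so the anchor exists. The *lineage* of a node consists of the node, its anchor, the anchor's anchor, and so on up to the root.

**Lemma 5.** *A lineage has at most $\ell+2$ nodes. The anchor of $y$ belongs to the lineage of the parent of $y$.*

*Proof.* Both claims concern the anchor $v$ of a node $y$, and only free $y$ needs an argument. If $v$ is not the root, then the property fails for the parent of $v$, and any counterexample is a channel for $(v,y)$. Thus all steps of a lineage, except possibly the one to the root, are relays.

Let $u$ be the highest node of the parent's lineage that lies in $T_v$, and suppose $u\ne v$. The anchor of $u$ lies strictly above $v$, so $u$ is free. An $s$-walk that starts in $T_y$ and leaves it can be rerouted through $v$. The new walk leaves $T_u$, so it can be rerouted through the anchor of $u$. This contradicts the choice of $v$. ∎

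### C.2 Constructing the Pre-Model

We build a tree $T$ whose nodes are variables, one cluster at a time. An *extension of $\Gamma$ at $u$* is a context $\Gamma\cup\{r(u,u'),B(u')\}$ as in the Succ rule. By Reuse and Succ, an extension has the same consequences as $\Gamma$ on the old variables, and it derives $\bot$ only if $\Gamma$ does. We call the extension *free* or *bound* according to the trim of the arc from $u$ to $u'$ among its consequences.

**Growing a Cluster.** We start with $c=\{y\}$ and a context that does not derive $\bot$. This context is either $\{A(y)\}$, with $y$ the root, or a free extension that introduces $y$ as a child of an existing node.

A bound extension at $u\in c$ is *settled* if it derives $u'\approx u''$, where either $u''$ is a child of $u$ in $c$, or $u''$ is the parent of $u$ and the arc of $u$ is locked. While the current context has an unsettled bound extension at some $u\in c$, we pass to that extension and add $u'$ to $c$ as a child of $u$.

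At each stage, $c$ and the parent of $y$, if any, form a small tree under the trimmed small arcs. These arcs are realised by C4 and Lemma 2. For N4, suppose one axiom counts both the new child $u'$ and an earlier neighbour $u''$. Then $u'\approx u''$ is derived. The extension was unsettled, so $u''$ is the parent of an unlocked $u$, which contradicts Lemma 1.

The process thus stops after boundedly many steps. Let $\Delta_c$ be the final context.

**Fixing the Anchors.** Grow the root cluster first. Consider all small trees consisting of a root, one free child, and that child's cluster. There are finitely many up to isomorphism.

Starting from the root cluster, attach at each node a copy of each such tree whose root has that node's small label, identifying the two nodes. Repeat this at all new nodes. Extend the result by Lemma 4, and call it $\hat T$.

Every cluster that we can grow at a node occurs at the corresponding node of $\hat T$. While building $T$, we can therefore maintain a map $u\mapsto\hat u$ into $\hat T$ that preserves the root, parents, and small arcs. We define the anchor of $u$ in $T$ as the ancestor that maps to the anchor of $\hat u$. Lemma 5 then holds in $T$ as well.

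**Choosing the Contexts.** We give each cluster $c$ a context $\Gamma_c$ and maintain the following invariant: if the lineage of a node of $c$ meets a cluster $a$, then $\Gamma_a\subseteq\Gamma_c$. For the root cluster, $\Gamma_c=\Delta_c$.

Suppose $\Gamma_b$ is defined and $x\in b$. For each free extension of $\Gamma_b$ at $x$, arising from an axiom with number $n$, we grow $n$ new clusters. Let $c$ be one of them, with top node $y$, and let $a$ be the cluster of the anchor of $y$. By Lemma 5, $\Gamma_a\subseteq\Gamma_b\subseteq\Delta_c$.

Let $\Gamma_c$ consist of $\Gamma_a\cup(\Delta_c\setminus\Gamma_b)$ and all small atoms of $\Pi(\Delta_c)$ over the variables of that set. The invariant is preserved, and we have the following.

- G1. $\Pi(\Gamma_c)\subseteq\Pi(\Delta_c)$.
- G2. The members of $\Pi(\Delta_c)$ over the variables of $\Gamma_b$ are exactly those of $\Pi(\Gamma_b)$.
- G3. The small atoms of $\Pi(\Delta_c)$ over the variables of $\Gamma_c$ belong to $\Gamma_c$.

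In particular, $\bot\notin\Pi(\Gamma_c)$. Context $\Gamma_c$ mentions at most $\ell+2$ clusters and the parents of their top nodes. It has at most two atoms per variable that are not small. All contexts used thus have bounded size.

For $u\in c$, we read the label of $u$ and the roles between $u$ and its parent from $\Pi(\Gamma_c)$, and we trim the resulting arc. This completes the definition of $T$.

### C.3 The Completeness Claim

Axioms N1 and N5 hold by C1. Axioms N4 hold because they held when each cluster was grown, and free children are not counted.

**Axioms N2.** Consider an extension of $\Gamma_c$ at $u\in c$ by $r(u,u')$ and $B(u')$. If it is free, we have added enough children.

If it is bound, then by G1 so is the same extension of $\Delta_c$, which is therefore settled by some $u''$. An axiom N4 that counts $u'$ in the first extension thus counts $u''$ in $\Pi(\Delta_c)$. By G3, it also counts $u''$ in $\Gamma_c$. Hence the first extension derives $u'\approx u''$, and so $r(u,u'')$ and $B(u'')$ belong to $\Pi(\Gamma_c)$. The Reuse and Count rules give $n=1$.

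Trimming retains $r(u,u'')$, since $u''$ is a child or the arc of $u$ is locked. If $u''$ lies outside $c$, then $B$ is in its label by G1 and G2.

**Axioms N3 for Roles Outside $\Sigma$.** Within a cluster, these hold by C1. When a node reads from a free child, they hold by G1 and G2. A free node $y$ can read from its parent by such a role only if $y$ is locked. Then $y$ sees its parent by a simple role name of $\Sigma$, so the parent is its anchor. Thus $\Gamma_b\subseteq\Gamma_c$, and C1 applies again.

**Axioms N3 for Roles in $\Sigma$.** Those of $\mathcal O$ hold because $T$ maps into $\hat T$. For those of $\mathcal E$, we need two facts about a node $u$ in a cluster $c$.

1. If $w\in T_u$ is in $X$ and $(\hat u,p)\Rightarrow(\hat w,q_f)$, then $X_p(u)\in\Pi(\Gamma_c)$.
2. If $v$ is in the lineage of $u$ and $(\hat u,p)\Rightarrow(\hat v,q)$, then $W_{p,q}(u,v)\in\Pi(\Gamma_c)$.

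For the first, decompose the run into loops and single steps down the path from $\hat u$ to $\hat w$. The loops are recorded in the small labels by Lemma 4. Clauses C3 propagate the atom upwards, with G1 and G2 used between clusters.

We prove the second by induction on the depth of $u$. If $u=v$, it follows from Lemma 4. Otherwise, by Lemma 5, $v$ is in the lineage of the parent $x$ of $u$. The run consists of a loop at $\hat u$, a step to $\hat x$, and a run from $\hat x$ to $\hat v$. The induction hypothesis and C2 put the atom in $\Pi(\Gamma_c)$ if $x\in c$, and in $\Pi(\Delta_c)$ otherwise. In the latter case, G3 applies.

Now let $\exists s.X\sqsubseteq Y$ belong to $\mathcal E$, and let $z\in c$ $s$-see a node $w$ in $X$. Let $v$ be the lowest node in the lineage of $z$ with $w\in T_v$.

Some $s$-walk from $\hat z$ to $\hat w$ visits $\hat v$. This is clear if $v=z$. Otherwise, $v$ is the anchor of a node $y$ with $z\in T_y$ and $w\notin T_y$. The image of the given walk then leaves the subtree at $\hat y$, and the definition of anchors applies.

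Thus $(\hat z,q_s)\Rightarrow(\hat v,q)\Rightarrow(\hat w,q_f)$ for some $q$. The first fact and the invariant give $X_q(v)\in\Pi(\Gamma_c)$. The second gives $W_{q_s,q}(z,v)\in\Pi(\Gamma_c)$. By C3, $z$ is in $Y$.

Hence $T$ is a pre-model of $\mathcal K$ whose root is in $A$. ∎

## D Proof of Theorem 4

### D.1 A Least Tree

Let $A$ be satisfiable. A *Skolem pre-model* is a countable pre-model of $\mathcal K$ with a distinguished element in $A$ and, for each axiom $A'\sqsubseteq{\ge}n\,r.B$, with $n$ functions on $A'$ that select distinct $r$-successors in $B$. There are $O(|\mathcal K|)$ such functions.

**Lemma 6.** *Some Skolem pre-model $T$ is a tree with forcible arcs, has the root as its distinguished element, and satisfies the following.*

1. *Each non-root node is the value of a function at its parent, and of exactly one function if the node is free.*
2. *A function maps a node to its parent only if the node is locked.*
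3. *$T$ has a homomorphism to every Skolem pre-model that preserves the functions and the distinguished element.*

*Proof.* Take the direct product of all Skolem pre-models, up to isomorphism. It is a pre-model since $\mathcal K$ is Horn. Unravel it from its distinguished element. Lift each function by choosing the child that copies its value, or the parent if that child was omitted.

Duplicate free subtrees so that no two functions share a free child, and keep only the nodes generated from the root. The projections give the required homomorphisms. ∎

### D.2 Blurring Factorisations

Fix a quantifier rank $k$ sufficient to express runs and being a skeleton. In this appendix, types have rank $k+1$. The *profile* of a node in a segment is the rank-$k$ theory of the segment with that node marked. Segments of the same type contain the same profiles.

A factorisation $\mathsf C\mathsf G_1\cdots\mathsf G_m\mathsf D$ with $m\ge7$ is *uniform* if all $\mathsf G_i$ have the same idempotent type. Composition gives the following *homogeneity* property. For $u\in\mathsf G_i$ and $u'\in\mathsf G_j$ with $1<i,j<m$ and $i\ne j$, whether $(u,p)\Rightarrow(u',q)$ holds depends only on

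- the types of $\mathsf C$, $\mathsf G_i$, and $\mathsf D$,
- the profiles of $u$ and $u'$, and
- whether $j-i$ is at most $-2$, equal to $-1$, equal to $1$, or at least $2$.

A uniform factorisation *blurs* if the following holds for $4\le i\le m-3$ and each role name $s\in\Sigma$. Whenever $z\in\mathsf G_i$ $s$-sees $w\in\mathsf G_{i-1}$, node $z$ also $s$-sees all nodes with the profile of $w$ in $\mathsf G_2,\dots,\mathsf G_{i-2}$, or all such nodes in $\mathsf G_{i+2},\dots,\mathsf G_{m-1}$. By homogeneity, blurring depends only on the three types.

**Lemma 7.** *Suppose X2 fails. Let $\mathsf C\mathsf B\mathsf D$ be a skeleton in which $\mathsf B$ has idempotent type and a free root. Then $\mathsf B=\mathsf B'\mathsf B''$, with $\mathsf B'$ possibly empty and the root of $\mathsf B''$ free, such that the following factorisation blurs:*
$$(\mathsf C\mathsf B\mathsf B')\,\mathsf G^m\,(\mathsf B''\mathsf B\mathsf D),\qquad\text{where }\mathsf G=\mathsf B''\mathsf B\mathsf B'.\tag{4}$$

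*Proof.* The type of $\mathsf G$ is idempotent, and (4) is the skeleton $\mathsf C\mathsf B^{2m+3}\mathsf D$. Hence $\cdots\mathsf B\mathsf B\mathsf B\cdots$ is a periodic skeleton. Assuming that no splitting blurs, we show that it satisfies X2.

Fix a splitting at a free spine node, and let $y_i$ be the root of the $i$-th copy of $\mathsf G$. By homogeneity, there are a role name $s$ and nodes $z,w$ of $\mathsf G$ whose copies, away from the two ends, behave as follows: $z_i$ $s$-sees $w_{i-1}$, but it $s$-sees no $w_j$ with $|i-j|\ge2$.

Take $m$ large and $i$ central, and consider a run from $(z_i,q_s)$ to $(w_{i-1},q_f)$.

- If it passed through some $(y_{i-2},q)$, homogeneity would give $(z_{i+1},q_s)\Rightarrow(y_{i-2},q)$. Then $z_{i+1}$ would see $w_{i-1}$.
- If it passed through some $(y_{i+2},q)$, homogeneity would give $(y_{i+2},q)\Rightarrow(w_{i-2},q_f)$. Then $z_i$ would see $w_{i-2}$.

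Both are impossible, so the run stays within four copies of $\mathsf G$ and also exists in the periodic skeleton. Conversely, every run in the periodic skeleton occurs in (4) for large $m$. All these statements therefore hold in the periodic skeleton.

There, let $v$ be the highest node visited by an $s$-walk from $z_i$ to $w_{i-1}$. Then $(v,y_i)$ is a relay with channel $(s,z_i,w_{i-1})$.

In this way, we assign to each free spine node a relay ending in it, invariantly under shifts by $\mathsf B$. To each bound spine node we assign the relay from its parent. Following these relays upwards, we meet two nodes that are copies of each other, say $j$ copies of $\mathsf B$ apart. Repeating the part between them gives a two-way infinite relay sequence.

This sequence contains a free station. Otherwise it would contain every spine node, including the free root of $\mathsf B$. With period $\mathsf B^{6j}$, every shift moves $w_{i-1}$ by at least three copies of $\mathsf G$, so $z_i$ sees no shift of it. Thus X2 holds. ∎

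### D.3 Repetition of Subtrees

**Lemma 8.** *If X2 fails, a polynomial $p$ depending only on $\mathcal O$ exists with the following property. In the tree $T$ of Lemma 6, among any $p(|\mathcal K|)$ free nodes on a path, there are two unlocked nodes whose subtrees are isomorphic and whose arcs have the same $\Sigma$-part.*

*Proof.* Cut the $\Sigma$-part of $T$ at the given nodes. If there are more than $\ell^c$ of them, the factorisation theorem gives $\mathsf C\mathsf B_1\cdots\mathsf B_\ell\mathsf D$, where the $\mathsf B_i$ have free roots and the same idempotent type. We apply the lemma only to consecutive free nodes of a path, and we prove it in that form, so every free node on the spine of a $\mathsf B_i$ is among the given nodes.

Each $\mathsf C\mathsf B_i\mathsf D$ is a skeleton, so Lemma 7 splits $\mathsf B_i$. Choose $\Omega(\ell)$ indices strictly between $1$ and $\ell$, no two adjacent, whose splittings have the same pair of types. Cutting at these splittings gives a uniform factorisation $\mathsf C'\mathsf G_1\cdots\mathsf G_m\mathsf D'$ with $m=\Omega(\ell)$. It has the same three types as (4), so it blurs.

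Let $y_i$ be the root of $\mathsf G_i$. These nodes are free, and their arcs have the same $\Sigma$-part. They are unlocked: a locked node sees its parent by a simple role name, which cannot see two segments away.

Consider pairs consisting of a profile and a concept name of $\mathcal K$. A pair *occurs* in $\mathsf G_i$ if some node of $\mathsf G_i$ has that profile and that name. Among $\mathsf G_2,\dots,\mathsf G_{m-1}$, only $O(|\mathcal K|)$ segments contain the first or last occurrence of a pair. For a suitable $m=O(|\mathcal K|^2)$, we can thus find

- an interval $[a,b]\subseteq[3,m-2]$ containing no such segment, and
- distinct $i,j\in[a+2,b-2]$ such that $y_i$ and $y_j$ are values of the same function.

This fixes $p$. We show $T_{y_i}\cong T_{y_j}$, without assuming $i<j$. Let $T'$ be $T$ with $T_{y_i}$ replaced by $T_{y_j}$. Its $\Sigma$-part has the same type as that of $T$, so it is a skeleton.

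*Claim.* Let $s\in\Sigma$ be a role name. If a node $z$ of the inserted subtree $s$-sees a node $w$ in $X$ in $T'$, then $z$ $s$-sees a node in $X$ in $T$.

If $w$ lies in the inserted subtree or in $\mathsf C'\mathsf G_1\cdots\mathsf G_{a-1}$, then $z$ sees $w$ in $T$ by composition and idempotence.

Otherwise, $w$ lies in one of $\mathsf G_a,\dots,\mathsf G_{i-1}$. There are then nodes in $X$ with the profile of $w$ both in $\mathsf G_2,\dots,\mathsf G_{a-1}$ and in $\mathsf G_{b+1},\dots,\mathsf G_{m-1}$. Call them $w^\uparrow$ and $w^\downarrow$.

If a whole segment lies between those of $w$ and $z$ in $T'$, then $z$ sees $w^\uparrow$ in $T$ by composition. The remaining case is $w\in\mathsf G_{i-1}$ and $z\in\mathsf G_j$. By homogeneity, $z$ sees in $T$ a node of $\mathsf G_{j-1}$ with the profile of $w$. By blurring, it sees $w^\uparrow$ or $w^\downarrow$. This proves the claim.

Now let $J$ be $T$ with $T_{y_i}$ replaced by the direct product $T_{y_i}\times T_{y_j}$, where $(y_i,y_j)$ takes the place of $y_i$. Both subtrees are closed under the functions because their roots are unlocked, so the functions act componentwise on the product. The first projection extends to a homomorphism $J\to T$. The second extends to a map $J\to T'$ that preserves concept names and roles over $\Sigma$.

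We check that $J$ is a Skolem pre-model.

- Axioms N1 and N5 are preserved by products.
- For N2, the only new case is the parent of $y_i$. Node $y_j$ is a value of the same function as $y_i$, so $(y_i,y_j)$ has the required concept name.
- A violation of N4 would project to a violation in $T$ in one of the coordinates.
- Let a node $S$-see a node in $X$, where $\exists S.X\sqsubseteq Y\in\mathcal K$. Its first projection is in $Y$, which suffices outside the product. For a pair $(u,u')$, we also need $u'$ to be in $Y$. For axioms of $\mathcal O$, this holds because the $\Sigma$-part of $T'$ is a skeleton. For axioms of $\mathcal E$ with $S\in\Sigma$, it follows from the claim. For the other axioms, the walk is a single step inside the product, since $y_i$ is unlocked, so it projects to $T_{y_j}$.

Lemma 6 gives a homomorphism $T\to J$ preserving the functions. It is the identity outside $T_{y_i}$, it maps $y_i$ to $(y_i,y_j)$, and it maps $T_{y_i}$ into the product. Composing with the second projection gives a homomorphism $T_{y_i}\to T_{y_j}$ that preserves the root and the functions.

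By symmetry, there is also such a homomorphism in the other direction. Each subtree is generated from its root, so the two maps are mutually inverse. ∎

### D.4 The Algorithm

Extend the automaton with a state $q_t$ and a $t$-transition to $q_f$ for each role name $t$ of $\mathcal K$ outside $\Sigma$.

For each axiom $\exists S.X\sqsubseteq Y$, the *summary* of a node $y$ is the set of pairs in $(Q\cup\{\mathit{in}\})\times(Q\cup\{\mathit{out}\})$ that are connected by a run inside $T_y$. Here a state $q$ stands for $(y,q)$, symbol $\mathit{in}$ stands for any $(z,q_S)$ with $z$ not in $Y$, and $\mathit{out}$ stands for any $(w,q_f)$ with $w$ in $X$.

The *position* of $y$ consists of its label, its summaries, and its arc. For unlocked $y$, we restrict the parent's label and the roles of the arc to $\Sigma$. A *step* from a position lists $O(|\mathcal K|)$ children, with forcible arcs and proposed summaries, subject to these conditions.

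- Axioms N1, N2, N4, and N5 hold at the node. The parent may be used for N2 only if the node is locked.
- Each summary of the node is transitive, contains the identity on $Q$, and omits $(\mathit{in},\mathit{out})$.
- It contains $(\mathit{in},q_S)$ if the node is not in $Y$, and $(q_f,\mathit{out})$ if the node is in $X$.
- It contains each pair obtained from a pair of a child by prefixing a transition down the edge, unless the pair starts with $\mathit{in}$, and appending a transition up the edge, unless it ends with $\mathit{out}$.

Positions and steps have polynomial size. Call a set of positions *closed* if each member has a step whose children's positions are in the set. A closed set containing a root position unfolds into a pre-model. Indeed, by induction on its length, each run inside $T_y$ that visits $y$ is recorded in the proposed summary of $y$. A violation of N3 would thus put $(\mathit{in},\mathit{out})$ into a summary of the highest node of its walk.

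Our nondeterministic algorithm guesses a root position containing $A$ and calls the following procedure.

- A1. If the position equals the starting position of an enclosing call, return successfully.
- A2. Guess a step and designate at most one child. Call the procedure on all other children.
- A3. If no child was designated, return successfully. Otherwise, move to the designated child and repeat A2. Return successfully once the number of such moves exceeds the number of positions.

The algorithm is sound. If a call ends because of the counter, one of its positions has repeated, and we discard its work from the second occurrence onwards. The remaining positions of a successful computation form a closed set.

For completeness, let the algorithm follow the tree $T$ of Lemma 6. Since X1 fails, ranks are bounded by a constant. A bound child never has greater rank than its parent, and at most one bound child has the same rank. Designate that child if it exists.

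Every free node then starts a call, and only boundedly many nested calls start between two consecutive free nodes on a path. By Lemma 8, two of the first $p(|\mathcal K|)$ free nodes on a path have the same position, at which point A1 applies. The recursion depth is therefore polynomial. Hence satisfiability is in nondeterministic polynomial space, which equals PSpace. ∎

## E Proof of Proposition 1

Conditions H1 and H2 amount to finitely many satisfiability tests in $\mathcal{SRIQ}$.

If a relay sequence has more stations than there are types of marked subtrees, it can be pumped to any length. Thus a Horn base is shallow if and only if no skeleton has a sequence of a certain computable length. Similarly, the pumping argument in Appendix B.3 shows that X1 holds if and only if some node has rank at least the number of types. Both tests are satisfiability problems for MSO.

For X2, we can replace the period $\mathsf B$ with any of its powers. We may thus assume that its type is idempotent, and that each relay lies, together with the nodes $z$ and $w$ of its channel, in two consecutive copies of $\mathsf B$.

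Each run in the periodic structure lies in finitely many copies. By idempotence, the existence of a run between two nodes depends only on their positions in $\mathsf B$ and on the offset between their copies, truncated to $[-2,2]$. It can be evaluated with both nodes in the middle three copies of $\mathsf B^5$. By composition, it is therefore effectively expressible in MSO over $\mathsf B$.

These formulas express that the periodic structure satisfies Definition 3, that a marked set of spine nodes forms a relay sequence with a free station, and that no $z$ sees a shift of its $w$. Hence X2 is also equivalent to the satisfiability of a computable MSO sentence. ∎
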